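# Temporal Difference Modulated Plasticity in Spiking Networks - Global Convergence and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rules in which one broadcast signal modulates local plasticity are a standard model of dopamine based learning, but they are widely thought to be inefficient in large networks. We determine this cost for the temporal difference (TD) modulated spiking rule of Di Castro, Volkinshtein and Meir. A population of $N$ neurons, each with its own unknown effect, drives an unknown noisy nonlinear body in $D$ dimensions, and time is resolved in steps of length $\tau$. For large $N$ and small $\tau$, we prove that the rule, run online with a learned critic, comes within $\varepsilon$ of the best average reward of any controller in time $O_\varepsilon(1+N^2\tau)$. With presynaptic depression in the update, the time is $O(N^2\tau\,\varepsilon^{-(D+2)})$ plus a term independent of $N$ and $\tau$. Every algorithm, however centralized, needs time of order $(1+N^2\tau)\varepsilon^{-(D+2)}$. In the continuous time limit the learning time of the TD rule is therefore bounded independently of network size. In contrast, every rule driven only by spikes and rewards needs time of order $N^2$.

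## 1 Introduction

In an actor-critic (AC) algorithm, the critic summarizes each transition by one number, the TD signal, which the actor uses to improve its policy. Di Castro, Volkinshtein and Meir [8] proved that a batch algorithm of this kind approaches a stationary point on a finite state space, and an online version followed in [7]. Finite time guarantees are now available for tabular problems [13, 16], and a theory of reinforcement learning for diffusions is developing [4, 14, 18]. These analyses concern the number of samples needed by a single decision maker.

In the brain the actor is a large population, and dopamine, whose phasic response resembles the TD signal [22], is broadcast to all of it. Each neuron must extract its own contribution from this common signal. Known results suggest that this is slow. Perturbation learning loses a factor equal to the number of perturbed units [26], and related lower bounds hold for teams with a global reward [2]. In spiking populations, the slowdown led Urbanczik and Senn [25] to introduce a second feedback signal. Schmidt-Hieber and Koolen [21] showed that a Hebbian inspired rule for static linear regression from queries needs a number of samples quadratic in the dimension, and that this is optimal up to logarithms.

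Reward modulated rules for spiking neurons were derived in [3, 10]. The authors of [8] replaced the reward by the TD signal, expecting it to be more informative and to speed up learning. Their rule, like the later model in [11], was supported by simulations. Three questions remained: does the rule find the optimal behavior, how does its learning time grow with the network, and could another rule do better? We answer these questions for a layer of linear escape rate neurons controlling a noisy body. As far as we know, these are the first global convergence and minimax results for a spiking AC algorithm.

## 2 A Temporal Difference Based Spiking Actor-Critic Algorithm

We study the spiking rule (8) of [8] and a variant with presynaptic depression. As in the spiking experiment of [8], there is a sensory layer, one layer of plastic weights, a linear critic, and occasional random relocation of the agent. The main difficulty is to obtain estimates uniform in $N$ and $\tau$, although there are $2^N$ joint actions and mixing takes order $1/\tau$ steps.

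### 2.1 Problem Formulation

The state $x_n$ lies on the torus $\mathcal X=\mathbb R^D/\mathbb Z^D$, with $x_0$ fixed arbitrarily. At step $n$ a *controller* uses the past to choose firing rates $\rho_1,\dots,\rho_N\in[1,2]$. The following then occur independently.

- Neuron $i$ fires ($u_i=1$) with probability $\tau\rho_i$, and is silent ($u_i=0$) otherwise.
- A reward $r_n=1$ arrives with probability $\tau r(x_n)$, and $r_n=0$ otherwise.
- With probability $\tau$ the agent is relocated to a uniformly random state.

If there is no relocation, then

$$x_{n+1}=x_n+\tau b(x_n)+\sqrt{2\tau}\,\xi_0+\frac1N\sum_{i=1}^N u_i\big(a_i(x_n)+\xi_i\big),\tag{1}$$

where the $\xi_j$ are fresh independent standard Gaussian vectors. Thus $a_i(x)/N$ is the mean effect of a spike of neuron $i$. An *environment* is a tuple $(r,b,a_1,\dots,a_N)$ satisfying the following condition for a fixed $B\ge1$.

**Assumption 2.1.** *The functions $r:\mathcal X\to[0,1]$ and $b,a_i:\mathcal X\to\mathbb R^D$ are bounded by $B$ and are $B$-Lipschitz.*

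The positive constants $c,C,\delta_0$, and those in $O(\cdot)$, depend only on $D$ and $B$. Durations $T$ are multiples of $\tau$, and $\langle Z_n\rangle=\frac\tau T\sum_{n<T/\tau}\mathrm EZ_n$ denotes the expected time average. The *optimal average reward* and the *average regret* are

$$\eta^*=\sup_{\text{controllers}}\limsup_{T\to\infty}\langle r(x_n)\rangle,\qquad \mathrm{Reg}(T)=\eta^*-\langle r(x_n)\rangle.\tag{2}$$

The supremum includes controllers that know the environment. A *learner* is a possibly randomized controller that sees all states, spikes and rewards so far, but is not told the environment. Its *learning time* $T(\varepsilon)$ is the infimum of the $T_0$ such that $\mathrm{Reg}(T)\le\varepsilon$ for all $T\ge T_0$ in all environments. We put $\Lambda=1+N^2\tau$.

The actor receives input from $K=\delta^{-D}$ place cells, where $1/\delta$ is an integer. Their tuning curves $\phi_k$ are the multilinear hat functions of the grid of mesh $\delta$. Thus $\sum_k\phi_k=1$, $\int\phi_k=1/K$, and $\phi_k$ is supported on a cube $\mathcal C_k$ of side $2\delta$. For weights $w\in[1,2]^{N\times K}$, define the mean drift and the generator

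$$\beta_w=b+\frac1N\sum_{i,k}w_{ik}\phi_ka_i,\qquad L_\beta f=\Delta f+\beta\cdot\nabla f+\int f-f .$$

We use the following standard elliptic estimates. Here $\|\cdot\|_*$ is the Hölder norm of $C^{2,1/2}$.

**Lemma 2.1.** *Let $\ell\ge1$, let $f$ be $\ell$-Lipschitz, and suppose that $G(x,0)=0$ and $|G(x,q)-G(x',q')|\le3B|q-q'|+\ell|q||x-x'|$. Then*

$$h-\Delta h-G(x,\nabla h)=f\tag{3}$$

*has a unique classical solution on $\mathcal X$. It satisfies $\min f\le h\le\max f$ and $\|h\|_{C^1}+\|h\|_{W^{2,2D}}\le C\|f\|_\infty$. If $|f|\le2$, then also $\|h\|_*\le C\sqrt\ell$.*

Uniqueness and the first bound follow from the maximum principle. The second follows from the $L^p$ estimate, interpolation and the embedding $W^{2,2D}\subset C^{1,1/2}$. The third is Schauder's estimate. Existence then follows from the Leray–Schauder theorem (Chapters 6, 7, 9 and 11 of [12]).

The *differential value function* $h_w$ solves (3) with $G=\beta_w\cdot q$ and $f=r$. In particular, $\|h_w\|_*\le C\delta^{-1/2}$. With $\eta(w)=\int h_w$, it satisfies Poisson's equation

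$$L_{\beta_w}h_w=\eta(w)-r.\tag{4}$$

### 2.2 Algorithmic details and global convergence

All parameters other than the actor's step are determined by the mesh:

$$\kappa=\delta^{D+1},\quad \mu=\delta^{D+2},\quad M=\mu^{-3},\quad P=M^{D+2},\quad\alpha=\mu^2P^{-3}.\tag{5}$$

Put $p=(D+2)(18D+44)$, so that $\delta^p=\alpha^2\mu^4$. We have not tried to optimize $p$. The critic's features $\chi_j$ are a real orthonormal basis of the mean zero trigonometric polynomials of degree at most $M$ in each coordinate.

**Assumption 2.2.** *(i) $\delta\le\delta_0$ and $\tau+1/N\le\delta^p$, where $\delta_0$ is a sufficiently small constant. (ii) The presynaptic input $y_n$ is a probability vector on the $K$ cells, known at the start of step $n$. Its error $\iota_n=\sum_k|y_{k,n}-\phi_k(x_n)|$ satisfies $\langle\iota_n\rangle\le\mu^2$ for all $T\ge1$.*

Part (ii) holds for the rate code $y_{k,n}=\phi_k(x_n)$. It also holds for the spiking sensory layer of Section 3.

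The *likelihood ratio derivative* of neuron $i$ with respect to its rate is $\psi_i=1/\rho_i$ if $u_i=1$, and $\psi_i=-\tau/(1-\tau\rho_i)$ if $u_i=0$.

---

**Algorithm 1** TD Modulated Spiking Actor-Critic

---

1. Start with $\tilde h_0=0$, $\tilde\eta_0=0$, $R_{k,0}=0$ and any $w_0\in[1,2]^{N\times K}$.
2. At each step $n$, use the rates $\rho_i=\sum_kw_{ik,n}y_{k,n}$ and perform the updates below.
3. **Critic:**
$$d_n=r_n-\tau\tilde\eta_n+\tilde h_n(x_{n+1})-\tilde h_n(x_n),$$
$$\tilde h_{n+1}=\tilde h_n+\alpha d_n\sum_j\chi_j(x_n)\chi_j,\qquad\tilde\eta_{n+1}=\tilde\eta_n+\alpha(r_n-\tau\tilde\eta_n).$$
4. **Presynaptic factor:** In the *plain rule*, $z_{k,n}=y_{k,n}$. In the *depressing rule*,
$$z_{k,n}=y_{k,n}R_{k,n},\qquad R_{k,n+1}=R_{k,n}+\tau\big(\kappa(1-R_{k,n})-z_{k,n}\big).$$
5. **Actor:** With $\Pi$ the projection onto $[1,2]$,
$$w_{ik,n+1}=\Pi\big(w_{ik,n}+\gamma N\,d_n\,\psi_i\,z_{k,n}\big).\tag{6}$$

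---

The plain rule is that of [8], with a linear escape rate and bounded weights. The variable $R_k\in[0,1]$ is a resource that is consumed by activity and recovers slowly, as in the models of synaptic depression in [1, 23]. In both rules, the scalar $d_n$ is the only nonlocal quantity available to a synapse of the actor.

The convergence proof has two parts. The first shows that the critic follows the changing policy along the actual trajectory. Let $H_n$ be the degree $M$ product Fejér mean of $h_{w_n}-\eta(w_n)$, and set

$$e_n=\tilde h_n-H_n,\qquad s_n=\tilde\eta_n-\eta(w_n),$$

$$S_n=|\nabla e_n(x_n)|^2+e_n(x_n)^2+\|e_n\|_2^2+s_n^2 .$$

For weight arrays we write $|w|_1=N^{-1}\sum_{i,k}|w_{ik}|$ and $|w|_2^2=N^{-1}\sum_{i,k}w_{ik}^2$.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, let $\gamma\le\min(\delta^p,1/\Lambda)$ and $T\ge1/(\alpha\mu^2)$. Then, for either rule,*

$$\langle S_n\rangle\le C\mu^2,\qquad\langle|w_{n+1}-w_n|_1\rangle\le C\tau\alpha\mu^2,\qquad|\langle r(x_n)-\eta(w_n)\rangle|\le C\mu .$$

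The second part shows that the actor reaches the global optimum.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and put $\bar\Lambda=N^2\tau+\delta^{-p}$.*

*(a) The depressing rule with $\gamma=1/\bar\Lambda$ has $\mathrm{Reg}(T)\le C\delta$ for all $T\ge\bar\Lambda\,\delta^{-(D+2)}$.*

*(b) The plain rule with $\gamma=\mu/\bar\Lambda$ has $\mathrm{Reg}(T)\le C\delta$ for all $T\ge\bar\Lambda\,\delta^{-2(D+2)}$.*

The two theorems are proved in Sections B and C of the supplementary material, using the estimates of Section A.

The dependence on $N$ and $\tau$ has a simple explanation. The critic converts the whole future effect of a spike into an immediate change of order $1/N$ in $d_n$. This change competes only with the noise of the same step, which has standard deviation of order $\sqrt\tau$. A neuron therefore needs about $1+N^2\tau$ spikes to measure its effect, and all neurons do so in parallel. Depression equalizes the learning rates of frequently and rarely visited places, much as a natural gradient would. This gives the better exponent in (a).

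## 3 Lower Bounds for Arbitrary and for Reward Modulated Rules

We first compare Algorithm 1 with all learners, and then with those that lack the critic's signal. The proofs are in Section D.

**Arbitrary learners**

A learner may record every spike, fit a model of the body, and differentiate or plan through that model. The following bound still applies.

**Theorem 3.1.** *Under Assumption 2.2(i), for every learner there are an environment and a time $T\ge c\Lambda\delta^{-(D+2)}$ such that $\mathrm{Reg}(T)\ge c\delta$.*

Let $T^*(\varepsilon)$ be the infimum of the learning times of all learners. Let $T_{\rm dep}(\varepsilon)$ and $T_{\rm plain}(\varepsilon)$ be those of the two rules, tuned to $\varepsilon$. Applying Theorems 2.3 and 3.1 with suitable meshes of order $\varepsilon$ gives the main result.

**Corollary 3.2.** *For all sufficiently small $\varepsilon$, and all $N,\tau$ with $\tau+1/N\le\varepsilon^{2p}$,*

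$$c\,(N^2\tau+1)\,\varepsilon^{-(D+2)}\le T^*(\varepsilon)\le T_{\rm dep}(\varepsilon)\le C\,(N^2\tau+\varepsilon^{-2p})\,\varepsilon^{-(D+2)}.\tag{7}$$

*Moreover:*

1. *If $N^2\tau\ge\varepsilon^{-2p}$, the depressing rule is minimax optimal in $N$, $\tau$ and $\varepsilon$ jointly, up to a constant factor. This holds in particular when $N\tau\ge1$.*
2. *For fixed $\varepsilon$, both $T_{\rm dep}$ and $T_{\rm plain}$ have the optimal order $1+N^2\tau$. They are bounded independently of $N$ when $\tau\le N^{-2}$.*

**Rules driven by spikes and rewards**

Consider the following spiking sensory layer. In each step, independently of the other draws, a sensory spike occurs with probability $\nu\tau$, where $\nu=\mu^{-14}$. It is emitted by cell $k$ with probability $(1-\mu^3)\phi_k(x_n)+\mu^3/K$. Let $y_n$ be the normalized spike counts of the preceding $t_0=\mu^7$ time units, or the uniform vector if there were no spikes. This layer does not depend on $N$.

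Call a learner *spike driven* if its rates depend only on past sensory spikes, actor spikes, rewards and its own randomness. This class contains every reward modulated plasticity rule on these inputs, whatever its timing window, eligibility trace, reward baseline or step sizes.

**Theorem 3.3.** *Under Assumption 2.2(i), this layer satisfies Assumption 2.2(ii), so Theorem 2.3 applies to it. On the other hand, there is a constant $\varepsilon_0(D,B)>0$ with the following property. For each $\delta$ there are $c_\delta,N_\delta>0$, independent of $\tau$, such that every spike driven learner has*

$$T(\varepsilon_0)\ge c_\delta N^2\qquad\text{for all }N\ge N_\delta .$$

At any fixed accuracy $\varepsilon\le\varepsilon_0$, broadcasting the TD signal therefore shortens learning by a factor of order at least $\min(N^2,1/\tau)$. The gain comes from the critic's access to the state, since a critic fed only by the same sensory spikes would itself be subject to Theorem 3.3. By Corollary 3.2, one scalar suffices to pass the full benefit of that access to all $N$ neurons.

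## 4 Discussion

We have shown that the TD modulated rule of [8] learns a globally near optimal controller from one trajectory. With presynaptic depression it does so at the minimax rate. In this model, locality and scalar feedback cost only a constant factor. The slowdown with population size is set by temporal resolution, and it affects centralized algorithms equally. Theorem 3.3 gives a precise form to the expectation in [8] that the TD signal is more informative than the reward.

The results have several limitations. The exponent $p$ is large, so they are scaling laws rather than numerical predictions. The bounds in (7) do not match in $\varepsilon$ when $N^2\tau\ll\varepsilon^{-2p}$. A resolution of $N^{-2}$ is far beyond that of dopamine, so the biologically relevant conclusion is optimality at a given resolution. Finally, we assume a non-spiking critic, one plastic layer without refractoriness, and noise in every coordinate. Plastic recurrent connections and degenerate noise, as in the Newtonian example of [8], remain open.

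# Supplementary Material

## A Preliminary Estimates

Let $\mathrm E_n$ denote conditional expectation at the start of step $n$. Write

$$[f]=f(x_{n+1})-f(x_n),\qquad \beta_n=b(x_n)+\frac1N\sum_i\rho_ia_i(x_n),\qquad\theta=(\tau+1/N)^{1/4}.$$

Then $|\beta_n|\le3B$, and Assumption 2.2(i) gives $\theta\delta^{-1/2}\le\theta P\le\mu^2$. Put

$$Q(f)=|\nabla f(x_n)|^2+f(x_n)^2+\|f\|_2^2,\qquad Q^+(f)=Q(f)+\theta^2\|f\|_{C^2}^2 .$$

Part (b) of the next lemma says that a neuron can measure the causal effect of its own spikes. A different mechanism for doing so was proposed in [17].

**Lemma A.1.** *For any controller, $\mathrm E_n\,\mathrm{dist}(x_{n+1},x_n)^2\le C\tau$. For any $f$ known at the start of step $n$:*

*(a) $\mathrm E_n[f]=\tau L_{\beta_n}f(x_n)+O(\tau\theta\|f\|_*)$.*

*(b) $N\,\mathrm E_n(\psi_i[f])=\tau\,(a_i\cdot\nabla f)(x_n)+O(\tau\theta\|f\|_{C^2})$.*

*(c) $\mathrm E_n([f]^2\mid u_i)\le C(\tau+u_iN^{-2})Q^+(f)$.*

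*(d) If $\int f=0$, then $\mathrm E_n[f]^2\ge\frac\tau2Q(f)-C\tau\theta^2\|f\|_{C^2}^2$.*

*Proof.* Let $Z$ be the displacement in (1), and let $Z'$ be the same displacement without the term of neuron $i$. By independence,

$$\mathrm E_nZ=\tau\beta_n,\qquad \mathrm E_nZZ^\top=2\tau I+O(\tau\theta^4),\qquad \mathrm E_n|Z|^4\le C(\tau^2+\tau N^{-3})\le C\tau\theta^4 .$$

The last two estimates also hold for $Z'$. The distance bound follows. Hölder's inequality gives $\mathrm E_n|Z|^{5/2}\le C\tau\theta$. Relocation contributes $\tau(\int f-f(x_n))$ to $\mathrm E_n[f]$, so Taylor's formula gives (a).

For any random variable $Y$,

$$\mathrm E_n(\psi_iY)=\tau\{\mathrm E_n(Y\mid u_i=1)-\mathrm E_n(Y\mid u_i=0)\}.$$

The left side of (b) is therefore

$$N\tau(1-\tau)\,\mathrm E_n\big\{f\big(x_n+Z'+(a_i(x_n)+\xi_i)/N\big)-f(x_n+Z')\big\}.$$

Since $\mathrm E_n|Z'|+1/N\le C\theta$, this gives (b).

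Given $u_i$, the second moment of $Z$ is at most $C(\tau+u_iN^{-2})$, and the fourth is at most $C(\tau+u_iN^{-2})\theta^4$. Without relocation, $[f]=\nabla f(x_n)\cdot Z+O(\|f\|_{C^2}|Z|^2)$. Relocation contributes $\tau\int(f-f(x_n))^2$ to the second moment of $[f]$. This proves (c).

If $\int f=0$, that contribution equals $\tau(\|f\|_2^2+f(x_n)^2)$. The noise $\xi_0$ gives $\mathrm E_n(\nabla f(x_n)\cdot Z)^2\ge2\tau|\nabla f(x_n)|^2$. Now $(s+t)^2\ge s^2/2-t^2$ yields (d). ∎

Summing (a) over time shows that, for fixed $f$,

$$|\langle L_{\beta_n}f(x_n)\rangle|\le2\|f\|_\infty/T+C\theta\|f\|_* .\tag{8}$$

Subtracting the equations for $h_v$ and $h_w$ and applying Lemma 2.1 gives

$$\|h_v-h_w\|_{C^1}\le C\|\beta_v-\beta_w\|_\infty\le C\min(1,|v-w|_1,|v-w|_2).\tag{9}$$

Let $\Gamma\ge0$ be the kernel of $(1-\Delta)^{-1}$ on $\mathcal X$. It satisfies $\int\Gamma=1$ and $|\nabla\Gamma(x)|\le C|x|^{1-D}$. For Lipschitz $f$,

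$$L_\beta(\Gamma*f)=\int f-f+\beta\cdot(\nabla\Gamma*f).\tag{10}$$

Define $\pi_w(f)=\int h$, where $h$ solves (3) with $G=\beta_w\cdot q$. By Lemma 2.1, $\pi_w$ extends to a probability measure. It satisfies $\pi_w(r)=\eta(w)$ and $\pi_w(L_{\beta_w}f)=0$ for smooth $f$, hence for all $f\in C^2$. Taking $f=h_v$ and using (4) gives the performance difference identity (compare [15])

$$\eta(v)-\eta(w)=\pi_w\big((\beta_v-\beta_w)\cdot\nabla h_v\big).\tag{11}$$

**Lemma A.2.** *For each $k$ there is a function $\omega_k$ with $0\le\omega_k\le\frac12$ and $\|\omega_k\|_*\le C\delta^{-1/2}$, such that*

$$\tfrac12\phi_k+L_\beta\omega_k\ge c/K\qquad\text{whenever }|\beta|\le3B .$$

*Moreover, $c/K\le\pi_w(\phi_k)\le C/K$ for all $w$.*

*Proof.* Use Lemma 2.1 to solve $\omega_k-\Delta\omega_k+3B|\nabla\omega_k|=\phi_k/2$. Then $\frac12\phi_k+L_\beta\omega_k\ge\int\omega_k$. Integrating the equation gives

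$$\|\omega_k\|_1+3B\|\nabla\omega_k\|_1=\frac1{2K},\qquad\text{and hence}\qquad\|\Delta\omega_k\|_1\le\frac1K .$$

Differentiating $\omega=e^{t\Delta}\omega-\int_0^te^{s\Delta}\Delta\omega\,ds$ gives

$$\|\nabla\omega\|_1\le Ct^{-1/2}\|\omega\|_1+Ct^{1/2}\|\Delta\omega\|_1 .$$

Taking $t$ to be a small constant yields $\int\omega_k\ge c/K$. This proves the first claim, and applying $\pi_w$ to it proves $\pi_w(\phi_k)\ge c/K$.

For continuous $f\ge0$, (10) and approximation give $\pi_w(f)\le\int f+3B\pi_w(|\nabla\Gamma|*f)$. Iterate this $D+1$ times. Since $|\nabla\Gamma|\in L^{1+1/D}$, its $(D+1)$-fold convolution is bounded, by Young's inequality. Thus $\pi_w(f)\le C\int f$. ∎

Define

$$g_k^{v,w}=\frac1N\sum_i(v_{ik}-w_{ik})\,a_i\cdot\nabla h_w,\qquad\text{so that}\qquad\sum_k\phi_kg_k^{v,w}=(\beta_v-\beta_w)\cdot\nabla h_w .$$

**Lemma A.3.** *There are weights $w^*$ such that, with $\pi_k^*=\pi_{w^*}(\phi_k)$ and $F_k(w)=\min_{\mathcal C_k}g_k^{w^*,w}$,*

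$$\eta^*-\eta(w)\le\sum_k\pi_k^*F_k(w)+C\delta\qquad\text{for all }w.$$

*Proof.* Let $h^*$ solve (3) with $f=r$ and

$$G(x,q)=b\cdot q+\frac1N\sum_i\max_{\rho\in[1,2]}\rho\,a_i\cdot q .$$

Here $\ell=3B$, so $\|h^*\|_*\le C$. Every controller satisfies $r+L_{\beta_n}h^*\le\int h^*$ at $x_n$. Hence (8) gives $\eta^*\le\int h^*+C\theta$.

Let $w^*_{ik}$ maximize $\rho\,a_i\cdot\nabla h^*$ at the center of $\mathcal C_k$. The functions $a_i\cdot\nabla h^*$ are $C$-Lipschitz, so $r+L_{\beta_{w^*}}h^*\ge\int h^*-C\delta$ everywhere. Applying $\pi_{w^*}$ gives $\eta(w^*)\ge\eta^*-C\delta$.

By (11) and Lemma A.2,

$$\eta(w^*)-\eta(w)=\sum_k\pi_{w^*}(\phi_kg_k^{w^*,w})\le\sum_k\pi_k^*F_k(w)+C\delta+\frac CK\sum_k\operatorname{osc}_{\mathcal C_k}\nabla h_w .$$

Morrey's inequality bounds the $k$th oscillation by $C\delta\big(K\int_{\mathcal C_k}|\nabla^2h_w|^{2D}\big)^{1/(2D)}$. The cubes have bounded overlap, so Jensen's inequality bounds the last term by $C\delta\|h_w\|_{W^{2,2D}}\le C\delta$. ∎

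## B Proof of Theorem 2.2

We use a pathwise energy argument in the spirit of [20]. That TD learning dissipates a Dirichlet form is also central to [18, 19].

**Moments of the TD signal.** Let $\mathcal K_x=\sum_j\chi_j(x)\chi_j$. Estimating Fourier coefficients gives

$$\|e_n\|_*\le CP\|e_n\|_2,\qquad\|\mathcal K_x\|_{C^1}+\|\mathcal K_x\|_2^2\le CP .$$

Fejér means do not increase Hölder norms, and they approximate $C^{1/2}$ functions uniformly at rate $M^{-1/2}$. Therefore

$$\|H_n-h_{w_n}+\eta(w_n)\|_{C^2}\le C(M\delta)^{-1/2}\le C\mu .$$

In particular $Q^+(H_n)\le C$. Also $Q^+(e_n)\le CQ(e_n)$, and Lemma A.1(d) gives $\mathrm E_n[e_n]^2\ge\tau Q(e_n)/4$.

Write

$$d_n=d_n^\circ-\tau s_n+[e_n],\qquad d_n^\circ=r_n-\tau\eta(w_n)+[H_n].$$

Since $|\beta_n-\beta_{w_n}(x_n)|\le C\iota_n$, equation (4) and Lemma A.1 give

$$|\mathrm E_nd_n^\circ|\le C\tau(\mu+\iota_n),\qquad\mathrm E_n(d_n^2\mid u_i)\le C(\tau+u_iN^{-2})(1+S_n).\tag{12}$$

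They also give $\mathrm E_n(d_n^\circ)^2\le C\tau$, $\mathrm E_nd_n^2\le C\tau(1+S_n)$ and $|\mathrm E_nd_n|\le C\tau P\sqrt{1+S_n}$. Conditioning on the two values of $u_i$, we obtain

$$\mathrm E_n(Nd_n\psi_i)^2\le C\tau\Lambda(1+S_n),\qquad\mathrm E_n|Nd_n\psi_i|\le C\tau\sqrt{\Lambda(1+S_n)} .\tag{13}$$

Let $m_n=\|h_{w_{n+1}}-h_{w_n}\|_\infty$. We have $\sum_kz_{k,n}\le1$ and $\gamma\sqrt\Lambda\le\sqrt\gamma\le\alpha\mu^2$. Hence (6), (9) and (13) imply

$$\mathrm E_n\big(|w_{n+1}-w_n|_1+m_n+m_n^2\big)\le C\tau\alpha\mu^2\sqrt{1+S_n}.\tag{14}$$

**The average reward estimate.** Put $\bar s_n=s_n+\alpha H_n(x_n)$. The update of $\tilde\eta_n$ gives

$$\bar s_{n+1}=\bar s_n+\alpha(d_n^\circ-\tau s_n)+O(m_n).$$

Square this identity and use (12), (14), $|\bar s_n-s_n|\le C\alpha$, $\alpha\le\mu^2$ and $\iota_n\le2$. The result is

$$\mathrm E_n\bar s_{n+1}^2-\bar s_n^2\le\alpha\tau\{-s_n^2+C\iota_n+C\mu^2(1+S_n)\}.\tag{15}$$

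**The value estimate.** Put $U_n=\|e_n\|_2^2-\alpha e_n(x_n)^2$. This is nonnegative because $e_n(x_n)^2\le CP\|e_n\|_2^2$. We have

$$e_{n+1}-e_n=\alpha d_n\mathcal K_{x_n}-(H_{n+1}-H_n),\qquad\|H_{n+1}-H_n\|_\infty\le2m_n .$$

Expand both squares in $U_{n+1}$ and discard the term $-\alpha(e_{n+1}-e_n)(x_{n+1})^2$. Use $\int e_n\mathcal K_{x_n}=e_n(x_n)$ and the identity $2e_n(x_n)[e_n]-[e_n^2]=-[e_n]^2$. With $f=e_n\mathcal K_{x_n}$, this gives

$$\begin{aligned}U_{n+1}-U_n\le{}&\alpha\{2e_n(x_n)(d_n^\circ-\tau s_n)-[e_n]^2\}-2\alpha^2d_nf(x_{n+1})\\&+C\big(\|e_n\|_2m_n+m_n^2+\alpha^2Pd_n^2\big).\end{aligned}$$

Since $\|f\|_{C^1}\le CP^2\sqrt{S_n}$,

$$|\mathrm E_nd_nf(x_{n+1})|\le|f(x_n)|\,|\mathrm E_nd_n|+\sqrt{\mathrm E_nd_n^2\;\mathrm E_n[f]^2}\le C\tau P^3(1+S_n).$$

Now (12), (14), the lower bound on $\mathrm E_n[e_n]^2$ and $\alpha P^3=\mu^2$ give

$$\mathrm E_nU_{n+1}-U_n\le\alpha\tau\{-\tfrac18Q(e_n)+Cs_n^2+C\iota_n+C\mu^2(1+S_n)\}.\tag{16}$$

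**Conclusion.** Add a large constant multiple of (15) to (16). For small $\delta$, the terms $C\mu^2S_n$ are absorbed by the negative terms. Summing over time and using $U_0+\bar s_0^2\le C$ gives

$$\langle S_n\rangle\le C\big(\mu^2+\langle\iota_n\rangle+1/(\alpha T)\big)\le C\mu^2 .$$

The second claim now follows from (14). For the third, average the definition of $d_n^\circ$ and use (12), (14) and the telescoping bound $|\sum_n[H_n]|\le C+2\sum_nm_n$. ∎

## C Proof of Theorem 2.3

In both cases $T\ge1/(\gamma\mu)$, and Theorem 2.2 applies. Since $\mathrm E_n\psi_i=0$ and $r_n$ is conditionally independent of $u_i$, Lemma A.1(b) gives

$$N\,\mathrm E_n(d_n\psi_i)=\tau\{(a_i\cdot\nabla h_{w_n})(x_n)+O(\mu+\sqrt{S_n})\}.$$

Let $v\in[1,2]^{N\times K}$ be known at the start of step $n$, and put $A_k(w)=N^{-1}\sum_i(v_{ik}-w_{ik})^2$. The projection in (6) does not increase the distance to $v$. Expanding the square as in [27] and using (13), we get

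$$\frac{A_k(w_n)-\mathrm E_nA_k(w_{n+1})}{2\gamma\tau}\ge z_{k,n}\,g_k^{v,w_n}(x_n)-Cz_{k,n}(\mu+\sqrt{S_n})-C\gamma\Lambda z_{k,n}^2(1+S_n).\tag{17}$$

**(a) The depressing rule.** As in [9], we bound the regret at each location separately. Fix $k$ and drop it from $R$, $z$ and $\omega$.

We first bound the resource. Since $R_{n+1}$ is known at the start of step $n$, the conditional mean increment of $R_n(1-\omega(x_n))$ is

$$\begin{aligned}&(R_{n+1}-R_n)(1-\omega(x_n))-R_{n+1}\mathrm E_n[\omega]\\&\qquad\le\tau\{\kappa+\iota_n+C\mu^2-R_n(\tfrac12\phi_k+L_{\beta_n}\omega)(x_n)\}.\end{aligned}$$

This process is nonnegative and starts at zero. Lemma A.2 therefore gives $\langle R_n\rangle\le CK\kappa=C\delta$. Also, since $z_n\le R_n$,

$$R_{n+1}^2-R_n^2\le2\tau(\kappa R_n-z_n^2)+\tau^2 .$$

Summing gives $\langle z_n^2\rangle\le C\kappa\delta=C\mu$.

Now take $v=w^*$ in (17). If $x_n\in\mathcal C_k$, then $g_k^{w^*,w_n}(x_n)\ge F_k(w_n)$. Otherwise $z_n\le\iota_n$. We have $0\le A_k\le1$, $z_n\le1$ and $\gamma\Lambda\le1$. Averaging (17) thus gives

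$$\langle z_nF_k(w_n)\rangle\le\frac1{2\gamma T}+C\langle\mu+\iota_n+\sqrt{S_n}+z_n^2+S_n\rangle\le C\mu .$$

It remains to remove the random weight $z_n$. The resource equation gives the pathwise identity

$$\kappa=z_n+\kappa R_n+(R_{n+1}-R_n)/\tau .$$

By (9), $F_k$ is bounded by $C$ and is $C$-Lipschitz for $|\cdot|_1$. Multiplying the identity by $F_k(w_n)$ and summing by parts, we obtain

$$\kappa\langle F_k(w_n)\rangle\le\langle z_nF_k(w_n)\rangle+C\kappa\langle R_n\rangle+\frac CT+\frac C\tau\langle|w_{n+1}-w_n|_1\rangle\le C\mu .$$

Thus $\langle F_k(w_n)\rangle\le C\delta$ for every $k$. Lemma A.3 and the last bound of Theorem 2.2 give $\mathrm{Reg}(T)\le C\delta$.

**(b) The plain rule.** Here $\gamma\Lambda\le\mu$. By (9), there is a constant $C_1$ such that

$$|(\beta_v-\beta_w)\cdot\nabla(h_v-h_w)|\le C_1|v-w|_2^2 .$$

Sum (17) over $k$, replace $h_{w_n}$ by $h_v$ using this bound, and apply (4) to $h_v$. This gives

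$$\begin{aligned}\frac{|v-w_n|_2^2-\mathrm E_n|v-w_{n+1}|_2^2}{2\gamma\tau}\ge{}&\eta(v)-C_1|v-w_n|_2^2-r(x_n)-L_{\beta_n}h_v(x_n)\\&-C(\mu+\iota_n+\sqrt{S_n}+S_n).\end{aligned}\tag{18}$$

Following [6], introduce the envelope

$$\Phi(w)=\max_{v\in[1,2]^{N\times K}}\{\eta(v)-2C_1|v-w|_2^2\}\in[0,1].$$

Split $[0,T)$ into blocks of duration between $1/\mu$ and $3/\mu$. Let $\bar w_n$ be the weights at the start of the block containing $n$. Theorem 2.2 gives $\langle|w_n-\bar w_n|_1\rangle\le C\mu$.

In each block, apply (18) with $v$ a measurably chosen maximizer for $\Phi(\bar w_n)$. Entries of two weight arrays differ by at most one, so

$$\eta(v)-C_1|v-w_n|_2^2\ge\Phi(\bar w_n)-2C_1|w_n-\bar w_n|_1 .$$

By the definition of $\Phi$, the decrease of $|v-w_n|_2^2$ over a block is at most the increase of $\Phi(w_n)$ divided by $2C_1$. These increases telescope. By (8), applied conditionally in each block, the terms $L_{\beta_n}h_v(x_n)$ have average $O(\mu)$. Hence

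$$\langle\Phi(\bar w_n)-r(x_n)\rangle\le\frac C{\gamma T}+C\mu\le C\mu .$$

Theorem 2.2 and (9) give $\langle r(x_n)\rangle=\langle\eta(\bar w_n)\rangle+O(\mu)$. Therefore

$$\langle\Phi(\bar w_n)-\eta(\bar w_n)\rangle\le C\mu .\tag{19}$$

Finally, given any $w$, put

$$v_{ik}=w_{ik}+\kappa\,\frac{\pi_k^*}{\pi_w(\phi_k)}\,(w_{ik}^*-w_{ik}).$$

By Lemma A.2 the ratio is at most $C$, so $v$ is admissible for small $\delta$. Moreover, $\|\beta_v-\beta_w\|_\infty\le C\kappa$ and $|v-w|_2^2\le CK\kappa^2=C\mu$. Equations (9) and (11) give

$$\eta(v)-\eta(w)\ge\kappa\sum_k\pi_k^*F_k(w)-C\kappa^2 .$$

By Lemma A.3, it follows that $\Phi(w)-\eta(w)\ge\kappa(\eta^*-\eta(w))-C\mu$. Together with (19), this gives $\langle\eta^*-\eta(\bar w_n)\rangle\le C\delta$, and hence $\mathrm{Reg}(T)\le C\delta$. ∎

## D Proofs of the Lower Bounds

We use Assouad's hypercube method [24], as in lower bounds for linear bandits [5]. Take $b=0$ and $r(x)=\frac12+\frac18\cos2\pi x^{(1)}$. All the $a_i$ point along the first axis, and we treat them as scalars. With independent uniform signs $\sigma$, consider the two families

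$$\text{(I)}\quad a_i=\frac\delta{2\sqrt D}\sum_k\sigma_{ik}\phi_k,\qquad\qquad\text{(II)}\quad a_i=\delta\sigma_i .$$

Both satisfy Assumption 2.1 and have $|\beta_n|\le2\delta$.

Let $g=\partial_1(\Gamma*r)$. This is a fixed nonzero multiple of $\sin2\pi x^{(1)}$, with $|g|\le1$. By (8) and (10), every controller satisfies

$$\langle r(x_n)\rangle=\frac12+\frac1N\sum_i\langle\rho_i\,a_i(x_n)g(x_n)\rangle+O(\theta+1/T).\tag{20}$$

A controller that knows $\sigma$ can maximize each $\rho_ia_ig$. Its middle term in (20) is then $\delta\langle f(x_n)\rangle$, where

$$f=\frac1{N\delta}\sum_i\Big(\frac32a_ig+\frac12|a_ig|\Big).$$

This function is bounded by $2$ and is $C/\delta$-Lipschitz. Thus (8) and (10) give $\langle f(x_n)\rangle=\int f+O(\delta+1/T)$.

In both families, $\mathrm E_\sigma a_i(x)=0$ and $\mathrm E_\sigma|a_i(x)|\ge c\delta$. For (I), the latter follows from Jensen's inequality, because some $\phi_k(x)$ is at least $2^{-D}$. Hence there is a constant $c_1>0$ such that, for small $\delta$,

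$$\mathrm E_\sigma\eta^*\ge\tfrac12+c_1\delta .\tag{21}$$

**Proof of Theorem 3.1.** Use family (I) and fix a learner. Put

$$O_k=\frac\tau T\sum_n\phi_k(x_n),\qquad Y_{ik}=\frac\tau T\sum_n\rho_{i,n}\,\phi_k(x_n)g(x_n).$$

We first show that no learner can concentrate its visits on a few cells. The functions $f_k=\Gamma*\phi_k\ge0$ satisfy $\sum_kf_k=1$ and $\sum_k|\nabla f_k|\le C$. By the distance bound in Lemma A.1, the martingales $\mathcal M_k=\sum_n([f_k]-\mathrm E_n[f_k])$ satisfy $\sum_k\mathrm E\mathcal M_k^2\le CT$. Lemma A.1(a) and (10) give

$$T(O_k-1/K)=\mathcal M_k+f_k(x_0)-f_k(x_{T/\tau})+\tau\sum_n\beta_n\cdot\nabla f_k(x_n)+O(T\mu^2).$$

Consequently, for $T\ge1$,

$$\sum_k\mathrm E|O_k-1/K|\le C\big(\delta+\sqrt{K/T}\big).\tag{22}$$

Let $\bar Y_{ik}$ be $Y_{ik}$ truncated to $[-2/K,2/K]$. Since $|Y_{ik}|\le2O_k$, the bound in (22) also holds for $\sum_k\mathrm E|Y_{ik}-\bar Y_{ik}|$.

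Next we bound the information about each sign. Let $\mathrm{KL}_{ik}$ be the relative entropy of the history under $\sigma$ with respect to the history with $\sigma_{ik}$ flipped. We include the learner's randomness and the relocation indicators in the history.

Only the law of the motion (1) changes. Given the spikes, the displacement is Gaussian with covariance $(2\tau+N^{-2}\sum_ju_j)I$. The flip changes its mean by at most $\delta\phi_k(x_n)u_i/N$. One step therefore contributes at most $\delta^2\phi_k(x_n)u_i/(2\Lambda)$, and projection to the torus can only reduce this. Neuron $i$ fires at most $2T$ times in expectation, so the chain rule gives

$$\sum_k\mathrm{KL}_{ik}\le\delta^2T/\Lambda .$$

Pair each $\sigma$ with its flip. The inequalities of Pinsker and Cauchy–Schwarz give

$$\sum_k\mathrm E_\sigma\mathrm E(\sigma_{ik}\bar Y_{ik})\le\frac2K\,\mathrm E_\sigma\sum_k\sqrt{\mathrm{KL}_{ik}/2}\le\sqrt{\frac{2\delta^2T}{K\Lambda}} .$$

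Take $T=c_2\Lambda K\delta^{-2}$, rounded up to a multiple of $\tau$. By (20) and (22),

$$\mathrm E_\sigma\langle r(x_n)\rangle\le\tfrac12+C\sqrt{c_2}\,\delta+C\delta^2/c_2 .$$

Choose first $c_2$ and then $\delta_0$ small. Comparison with (21) gives $\mathrm E_\sigma\mathrm{Reg}(T)\ge c_1\delta/2$, so some $\sigma$ has at least this regret. ∎

**Proof of Theorem 3.3.** We first check the input condition. Condition on the times of the sensory spikes, which are drawn independently of the state. If a window contains $J$ spikes, the error of $y_n$ has three sources.

- The centered cell indicators are martingale differences. They contribute at most $C\sqrt{K/(1+J)}$ to $\mathrm E\iota_n$, a bound that also covers $J=0$.
- The state moves an expected distance of at most $C\sqrt{t_0}$ between any step of the window and step $n$. This contributes $C\sqrt{t_0}/\delta$.
- Background firing contributes at most $2\mu^3$.

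In a full window $J$ is binomial, and $\mathrm E(1+J)^{-1}\le2/(\nu t_0)$. The initial window adds at most $Ct_0/T$ to the time average. Hence $\langle\iota_n\rangle\le C\mu^3\le\mu^2$.

For the lower bound, use family (II) with the constant amplitude $\delta_0$ in place of $\delta$. Then (21) reads $\mathrm E_\sigma\eta^*\ge\frac12+c_1\delta_0$. Fix $i$ and define

$$\zeta_0=0,\qquad\zeta_{n+1}=(1-\tau)\zeta_n+u_{i,n}a_i/N,\qquad x_n'=x_n-\zeta_n ,$$

where the shift is along the first axis. Since $\mathrm E_nu_{i,n}\le2\tau$, the recursions for the first two moments give $\mathrm E|\zeta_n|\le2/N$ and $\mathrm E\zeta_n^2\le C/N^2$.

Compare the joint law of $x'$, the spikes, the rewards and the learner's randomness with the corresponding law for $x$ in the environment where $a_i=0$. This reference law does not depend on $\sigma_i$. A spike driven learner chooses the same rates from the same history under both laws. The one step laws differ in only two ways.

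- The Gaussian displacement has an additional mean $\tau\zeta_n$. This costs at most $\tau\zeta_n^2/4$ in relative entropy.
- Rewards and sensory spikes are generated at $x_n'+\zeta_n$ instead of $x_n'$. Their rates are Lipschitz and bounded below, so the $\chi^2$ bound on relative entropy gives a cost of at most $C_\delta\tau\zeta_n^2$.

The total relative entropy is therefore at most $C_\delta T/N^2$. The statistic $\frac\tau T\sum_n\rho_{i,n}g(x_n')$ is bounded by $2$, and replacing $x'_n$ by $x_n$ changes its mean by at most $C/N$. Pinsker's inequality gives

$$\mathrm E_\sigma\big(\sigma_i\langle\rho_i\,g(x_n)\rangle\big)\le C_\delta\sqrt T/N+C/N .$$

Insert this in (20), with $T=c_\delta N^2$ rounded up to a multiple of $\tau$. For small $c_\delta$ and large $N$, we obtain $\mathrm E_\sigma\mathrm{Reg}(T)\ge c_1\delta_0/2$. The theorem follows with $\varepsilon_0=c_1\delta_0/4$. ∎
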